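\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,float}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}
\journal{ }
\begin{document}
\begin{frontmatter}
\title{Limits of the gain from orthogonalization in greedy double subspaces coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy double subspaces coordinate descent (GDSCD) method of Jin and Li solves $m\times n$ least-squares problems with highly coherent columns. In their most coherent tests it is much faster than the two-step Gauss-Seidel (2SGS) method, which does not orthogonalize. We determine how far this advantage extends. Suppose that the inner products of the $n\ge3$ unit columns lie in $[\delta,\Delta]$, with $\delta\ge0.9$ and $1-\delta\le2(1-\Delta)$, and that the initial residual of the normal equation has one sign. We find the exact order of the worst-case number of iterations that each method needs to halve the error in the energy norm. The gain of GDSCD is only $O(1+1/(n(1-\delta)))$. On the random test problems of Jin and Li, with fixed limiting coherence $\mu\in(1/2,1)$ and fixed relative error $\varepsilon$, the ranking is reversed as $n\to\infty$ and $m/n\to\infty$. With probability tending to one, GDSCD takes $n\ln(1/\varepsilon)/\ln(1+2/\mu)+O(n)$ iterations, while 2SGS takes at most $n/2$.
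\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ have full column rank and unit columns $A_{(1)},\dots,A_{(n)}$, and let $b\in\mathbb R^m$. We consider the least-squares problem
\begin{equation}\label{ls}
x_*=\arg\min_{x\in\mathbb R^n}\|b-Ax\|^2 .
\end{equation}
Coordinate descent corrects one unknown at a time by
\begin{equation}\label{cd}
x_{k+1}=x_k+s_k^{(j_k)}e_{j_k},\qquad s_k=A^T(b-Ax_k).
\end{equation}
Leventhal and Lewis \cite{LL} analyzed a random choice of $j_k$. Nutini et al.\ \cite{N15} analyzed the greedy coordinate descent (GCD) method, in which $j_k$ maximizes $|s_k^{(j)}|$. Each GCD step multiplies $\|A(x_k-x_*)\|^2$ by at most $1-\sigma^2$, where $\sigma$ is the Hoffman-like constant of \cite{N16}. Liu, Jiang and Gu \cite{LJG} proposed the 2SGS method, which applies \eqref{cd} to the two largest residual entries at once. Greedy methods that select several columns per step had been studied for incoherent dictionaries by Liu and Temlyakov \cite{LT}.

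For coherent systems, Needell and Ward \cite{NW} introduced two-subspace projections into the Kaczmarz method. Wang, Li, Bao and Lv \cite{WLBL} orthogonalized each column against the preceding one, in cyclic or random order. Jin and Li \cite{JL} used such a step with greedy selection. For the resulting GDSCD method they proved the factor $1-\sigma^2/(1-\mu_k^2)$, where $\mu_k$ is the inner product of the two active columns. On their most coherent test matrices GDSCD was much faster than GCD and 2SGS, and high coherence is still regarded as its most favorable setting \cite{Rusu}. Indeed, if $\delta$ and $\Delta$ are the least and greatest coherences, the usual one-step argument gives 2SGS only the factor $1-(1-\Delta^2)\sigma^2$. Sharp rates on matrices with $\delta=\Delta$ are known for cyclic and randomly permuted one-column methods \cite{SY,LW}. We know of no such results for 2SGS or GDSCD.

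We ask how much orthogonalization can gain, and obtain three answers. The first two assume that $n\ge3$, that $\delta\ge0.9$, and that the entries of $s_0$ have one sign. One preliminary coordinate step always produces such a residual.
\begin{enumerate}
\item If $1-\delta\le2(1-\Delta)$, the worst-case halving times of GDSCD and 2SGS have the exact orders $(1-\delta)/\sigma^2$ and $(1-\delta)/\sigma^2+1/(1-\delta)$. No other rule for choosing the pair improves the first order. Once $n\ge1/(1-\delta)$, the two orders agree.
\item If $(\Delta-\delta)/(1-\Delta)\to0$ and $n(1-\delta)\to\infty$, then after $o(n)$ steps 2SGS has a guaranteed decrease per step that is asymptotically $2(1+\delta)\approx4$ times the one proved in \cite{JL}. No method that changes two coordinates per step has a better guarantee of this form.
\item On the test problems of \cite{JL}, with fixed limiting coherence above $1/2$, fixed tolerance, $n\to\infty$ and $m/n\to\infty$, we find the limiting iteration counts of both methods. 2SGS is asymptotically optimal among all methods that change two coordinates per step. GDSCD is slower by a factor that is unbounded as the tolerance decreases.
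\end{enumerate}

Section 2 collects notation and facts about $\sigma$. Section 3 proves the first two results, Section 4 treats the test problems, and Section 5 concludes.

\section{Notation and preliminaries}
We write $y^{(j)}$ for the $j$th entry of $y$, $e_j$ for the $j$th coordinate vector, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. Put $G=A^TA$, $\|y\|_G=\|Ay\|$ and
$$y_k=x_*-x_k,\qquad s_k=Gy_k,\qquad E_k=\|y_k\|_G^2 .$$
All methods below depend on $b$ only through $x_*$, so \eqref{ls} may be consistent or inconsistent. Let
$$\delta=\min_{i\ne j}G_{ij},\qquad \Delta=\max_{i\ne j}G_{ij}<1,\qquad \sigma=\min_{y\ne0}\frac{\|Gy\|_\infty}{\|y\|_G}.$$
We assume throughout that $n\ge3$ and $\delta>1/2$. In \cite{JL} the coherences are defined with $|G_{ij}|$, which makes no difference here. If all $|G_{ij}|>1/2$, change the signs of the columns so that $G_{1j}>0$. Any two columns then form an angle below $120^\circ$, and hence all $G_{ij}>1/2$.

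A vector is \emph{one-signed} if its entries are all nonnegative or all nonpositive. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

\head{Lemma 1.} (a) $\sigma=\min_{y\ne0}\|y\|_G/\|y\|_1$.

(b) $\sigma^2\le(1-\delta)/(n-1)$. If $\delta=\Delta$ and $n$ is even, then $\sigma^2=(1-\delta)/n$.

(c) We have $\|y\|_\infty\le\|y\|_G/(4\sigma)$ for all $y$, provided that
\begin{equation}\label{flat}
n\ge120\quad\text{and}\quad\Delta-\delta\le(1-\Delta)/10 .
\end{equation}

\head{Proof.} Part (a) is the duality used in \cite{N15}. Both minima are the reciprocal of $\max\{s^Ty:\|s\|_\infty\le1,\ \|y\|_G\le1\}$.

For (b), let $n'=2\lfloor n/2\rfloor$, and let $y$ be a uniformly random vector with zero sum whose first $n'$ entries are $\pm1$ and whose remaining entry, if any, is zero. Then $\mathbb E\,y^{(i)}y^{(j)}=-1/(n'-1)$ for distinct $i,j\le n'$. Hence $\mathbb E\|y\|_G^2\le n'(1-\delta)$ and $\sigma^2\le(1-\delta)/n'$. If $\delta=\Delta$, every $y$ satisfies $\|y\|_G^2\ge(1-\delta)\|y\|^2\ge(1-\delta)\|y\|_1^2/n$.

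For (c), let $i\ne l$ index a largest and a smallest entry of $y$ in modulus. We have $\|A_{(i)}-A_{(l)}\|^2=2(1-G_{il})$ and
$$\langle Ay,A_{(i)}-A_{(l)}\rangle=(1-G_{il})(y^{(i)}-y^{(l)})+\sum_{j\ne i,l}(G_{ij}-G_{lj})y^{(j)}.$$
Since $|y^{(l)}|\le\|y\|_1/n$, parts (a) and (b) give
$$\|y\|_\infty\le\sqrt{\frac2{1-\Delta}}\,\|y\|_G+\Big(\frac1{10}+\frac1n\Big)\|y\|_1\le\Big(\sqrt{\frac{2.2}{119}}+\frac1{10}+\frac1{120}\Big)\frac{\|y\|_G}\sigma .$$
The last bracket is below $1/4$.\done

\section{Worst-case bounds for the GDSCD and 2SGS methods}
Algorithm 1 is the method of \cite{JL}, with its two substeps merged. For $k\ge1$ it minimizes the error exactly over the coordinates $j_k$ and $j_{k-1}$, so $s_{k+1}$ vanishes at both. Ties may be broken arbitrarily in both algorithms.

\begin{algorithm}[H]
\caption{The GDSCD method \cite{JL}}
\begin{algorithmic}[1]
\State Choose $j_0$ maximizing $|s_0^{(j)}|$ and set $x_1=x_0+s_0^{(j_0)}e_{j_0}$
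\For{$k=1,2,\dots$, as long as $s_k\neq0$}
\State Choose $j_k$ maximizing $|s_k^{(j)}|$
\State Set $\mu_k=G_{j_kj_{k-1}}$ and $\beta_k=s_k^{(j_k)}/(1-\mu_k^2)$
\State Set $x_{k+1}=x_k+\beta_k(e_{j_k}-\mu_ke_{j_{k-1}})$
\EndFor
\end{algorithmic}
\end{algorithm}
\begin{algorithm}[H]
\caption{The 2SGS method \cite{LJG}}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Choose the indices $i\ne j$ of the two largest entries of $s_k$ in modulus
\State Set $x_{k+1}=x_k+s_k^{(i)}e_i+s_k^{(j)}e_j$
\EndFor
\end{algorithmic}
\end{algorithm}

For GDSCD and $k\ge1$, Theorem 1 of \cite{JL} is the estimate
\begin{equation}\label{JL}
E_k-E_{k+1}=(1-\mu_k^2)\beta_k^2=\frac{\|s_k\|_\infty^2}{1-\mu_k^2}\ge\frac{\sigma^2}{1-\mu_k^2}E_k .
\end{equation}
A single 2SGS step can gain much less. When two nearly parallel columns have nearly equal residuals, it makes the same correction twice and is almost a reflection. However, these reflections enlarge the residual entries, and so lengthen the later steps.

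To measure this effect, let $p_k$ be the mean of the two largest moduli of entries of $s_k$. Let $D_k$ be the mean of the two largest entries of $s_k$ minus the mean of its two smallest entries.

\head{Lemma 2.} If $s_k$ is one-signed, then after a 2SGS step $s_{k+1}$ is one-signed, and
\begin{equation}\label{pump}
p_{k+1}\ge(2\delta-1)p_k+D_k,\qquad E_k-E_{k+1}\ge2(1-\Delta)p_k^2 .
\end{equation}

\head{Proof.} By symmetry let $s_k\ge0$, with largest entries $a_1=s_k^{(i)}\ge a_2=s_k^{(j)}$. For every $l$,
$$-s_{k+1}^{(l)}=G_{li}a_1+G_{lj}a_2-s_k^{(l)}\ge2\delta p_k-s_k^{(l)} .$$
For $l\ne i$ the right side is nonnegative, because $s_k^{(l)}\le p_k$. For $l=i$ the left side is $G_{ij}a_2\ge0$. Thus $s_{k+1}\le0$. Averaging the inequality over the two smallest entries of $s_k$ gives $p_{k+1}\ge2\delta p_k-(p_k-D_k)$. Finally,
\begin{equation}\label{dec}
E_k-E_{k+1}=a_1^2+a_2^2-2G_{ij}a_1a_2\ge(1-\Delta)(a_1^2+a_2^2),
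\end{equation}
and $a_1^2+a_2^2\ge2p_k^2$.\done

\head{Theorem 1.} Let $\delta\ge0.9$ and let $s_0$ be one-signed. Put $\chi=1$ if \eqref{flat} holds and $\chi=2$ otherwise, and let
$$\Gamma=\frac1\delta+\frac{\chi(1-\delta)+\Delta-\delta}{\sigma}.$$
Then the 2SGS iterates satisfy
$$E_{k+1}\le\left(1-\frac{2(1-\Delta)}{\Gamma^2}\big(1-(2\delta-1)^k\big)^2\right)E_k,\qquad k=0,1,2,\dots$$

\head{Proof.} We may assume that $E_k>0$ for the indices considered. We first bound $D_k$ from below. By Lemma 2 and symmetry, let $s_k$ have entries $a_1\ge\dots\ge a_n\ge0$. We claim that some $z\in[0,p_k]$ satisfies
\begin{equation}\label{center}
\langle s_k-z\one,y_k\rangle\le\frac{\chi D_k}{2\sigma}\sqrt{E_k}.
\end{equation}
If $\chi=2$, take $z=(a_1+a_n)/2$. Since $a_2\ge a_{n-1}$, we have $\|s_k-z\one\|_\infty=(a_1-a_n)/2\le D_k$, and Lemma 1(a) applies. If $\chi=1$, take $z=(a_2+a_{n-1})/2$. By Lemma 1(a) and (c), the left side of \eqref{center} is at most
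$$\frac{a_2-a_{n-1}}2\|y_k\|_1+(a_1-a_2+a_{n-1}-a_n)\|y_k\|_\infty\le\frac{a_1+a_2-a_{n-1}-a_n}{4\sigma}\sqrt{E_k},$$
which proves the claim.

Next, $\one^Ty_k\le B\sqrt{E_k}$ with $B=1/\delta+(\Delta-\delta)/\sigma$. This is clear if $\one^Ty_k\le0$. Otherwise some $y_k^{(l)}$ is positive, and the negative entries have total modulus at most $\|y_k\|_1/2$. The bound then follows from
$$\sqrt{E_k}\ge s_k^{(l)}\ge\delta\,\one^Ty_k-(\Delta-\delta)\|y_k\|_1/2 .$$
Since $E_k=\langle s_k,y_k\rangle$, we obtain $\sqrt{E_k}\le\chi D_k/(2\sigma)+Bp_k$. With \eqref{pump} this gives
$$p_{k+1}\ge\lambda p_k+\frac{2\sigma}\chi\sqrt{E_k},\qquad \lambda=2\delta-1-\frac{2\sigma B}\chi .$$
Here $\sigma^2\le0.05$, so $2\sigma B<0.7$ and $0<\lambda<2\delta-1$. Also $2\sigma/\chi=(1-\lambda)/\Gamma$. As $E_{k+1}\le E_k$, the ratios $\pi_k=p_k/\sqrt{E_k}$ obey $\pi_{k+1}\ge\lambda\pi_k+(1-\lambda)/\Gamma$. Hence $\pi_k\ge(1-\lambda^k)/\Gamma$, and the second inequality in \eqref{pump} completes the proof.\done

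We now give lower bounds that hold for each individual matrix. Part (a) follows the error along one extremal direction, an idea used by Strohmer and Vershynin \cite{SV} for the randomized Kaczmarz method.

\head{Theorem 2.} Let $\delta\ge0.9$.

(a) There is an initial error, with $s_0$ one-signed, for which $E_k\le E_0/4$ requires $k\ge(1-\Delta)/(13\sigma^2)$. This holds for 2SGS and for every sequence of exact minimizations over at most two coordinates. For GCD it requires $k\ge1/(7\sigma^2)$.

(b) There is a nonzero initial error, with $s_0$ one-signed, for which 2SGS gives $y_k=(-\Delta)^ky_0$.

\head{Proof.} (a) Choose $v$ and $j$ with $\|v\|_G=1$ and $(Gv)^{(j)}=\|Gv\|_\infty=\sigma$, and put $y_0=v-2\sigma e_j$. Then $s_0\le0$, $E_0=1$ and $\langle y_0,Gv\rangle=1-2\sigma^2\ge0.9$. If $E_k\le1/4$, it follows that
$$0.4\le\langle y_0-y_k,Gv\rangle\le\sigma\|x_k-x_0\|_1 .$$
An exact minimization with step $d=x_{i+1}-x_i$ has $E_i-E_{i+1}=\|d\|_G^2\ge(1-\Delta)\|d\|_1^2/2$. By \eqref{dec}, a 2SGS step decreases $E_i$ by at least the same quantity. The Cauchy-Schwarz inequality now gives $\|x_k-x_0\|_1^2\le2k/(1-\Delta)$. For GCD we have $E_i-E_{i+1}=\|d\|_1^2$, so $\|x_k-x_0\|_1^2\le k$.

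(b) Take $y_0=e_i+e_j$ with $G_{ij}=\Delta$. Then $s_0^{(i)}=s_0^{(j)}=1+\Delta$, and the other entries lie in $(0,2\Delta]$. So 2SGS selects $i,j$, and $y_1=-\Delta y_0$.\done

For each method, let $K$ be the least $k$ such that $E_k\le E_0/4$ in every run with one-signed $s_0$.

\head{Corollary 1.} If $\delta\ge0.9$ and $1-\delta\le2(1-\Delta)$, then
$$K_{\rm GCD}\asymp\frac1{\sigma^2},\qquad K_{\rm GDSCD}\asymp\frac{1-\delta}{\sigma^2},\qquad K_{\rm 2SGS}\asymp\frac{1-\delta}{\sigma^2}+\frac1{1-\delta}.$$
Consequently
$$\frac{K_{\rm 2SGS}}{K_{\rm GDSCD}}\asymp1+\frac{\sigma^2}{(1-\delta)^2}\le1+\frac1{(n-1)(1-\delta)} .$$

\head{Proof.} The lower bounds are Theorem 2. The first two upper bounds follow from the factor $1-\sigma^2$ and from \eqref{JL}, since $(1-\delta)/\sigma^2\ge2$. For the third, note that $\sum_{i<k}(1-(2\delta-1)^i)^2\ge k-1/(1-\delta)$. Theorem 1 then gives
$$K_{\rm 2SGS}\le1+\frac1{1-\delta}+\frac{\Gamma^2\ln2}{1-\Delta},\qquad\Gamma\le2+\frac{3(1-\delta)}\sigma .$$
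The last assertion uses Lemma 1(b).\done

When the coherences are nearly equal, the constant in Theorem 1 is also sharp.

\head{Corollary 2.} Consider matrices with $\delta\ge0.9$, $(\Delta-\delta)/(1-\Delta)\to0$ and $n(1-\delta)\to\infty$. There is $k_0=o(n)$ such that, for every one-signed $s_0$, 2SGS satisfies
\begin{equation}\label{two}
E_k-E_{k+1}\ge(2-o(1))\frac{\sigma^2}{1-\delta}E_k\qquad\text{for all }k\ge k_0 .
\end{equation}
With a larger constant in place of $2$, this statement is false for every method that changes at most two coordinates per step, whatever its indices and step sizes.

\head{Proof.} Eventually $\chi=1$, and $\sigma/(1-\delta)\to0$ by Lemma 1(b). So $\Gamma=(1+o(1))(1-\delta)/\sigma$, and Theorem 1 gives \eqref{two} with $k_0=\lceil\sqrt{n/(1-\delta)}\,\rceil$.

For the converse, fix $\delta=\Delta$ and let $n$ be even. Let $y_0$ have $n/2+1$ entries equal to $1$ and the others equal to $-1$. Then $s_0>0$ and $E_0=4\delta+(1-\delta)n$. Any such method has $E_k\ge(1-\delta)(n-2k)$, so $E_{\lfloor tn\rfloor}/E_0\ge1-2t-o(1)$. Since $\sigma^2=(1-\delta)/n$, a constant $C$ in \eqref{two} would force $1-2t\le e^{-Ct}$ for all $t>0$. Thus $C\le2$.\done

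In this regime the right side of \eqref{JL} is $(1+o(1))\sigma^2E_k/(1-\delta^2)$. So that guarantee can be improved by exactly the factor $2(1+\delta)$, and 2SGS attains the improvement.

\head{Remark 1.} The sign condition costs one step. If $j$ maximizes $|s_0^{(j)}|$, replacing $x_0$ by $x_0+2s_0^{(j)}e_j$ preserves $E_0$ and makes the residual one-signed. The condition cannot simply be omitted. Let $\delta=\Delta$ and $y_0=(v,-v)$, where $v\in[1,2]^{n/2}$ and no ratio of two entries of $v$ is an integer power of $\delta$. Each 2SGS step then multiplies one pair of opposite entries by $\delta$, so halving the error takes at least $3n/(64(1-\delta))$ steps.

\section{Iteration counts for the random test problems}
In \cite{JL}, $A$ is obtained by normalizing the columns of a matrix with independent entries uniform on $[c,1]$. The solution $x_*$ is an independent standard Gaussian vector, and $x_0=0$. The iteration count IT is the first $k$ with
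$$\mathrm{RSE}_k=\|y_k\|^2/\|x_*\|^2\le\varepsilon^2,$$
and $\varepsilon=10^{-3}$ is used. We analyze this experiment in a limit and report no new computations. We need only the following property of the matrices, for a fixed $\mu\in(1/2,1)$ and $\eta=1-\mu$:
\begin{equation}\label{H}
G=ww^T+\eta I+R,\qquad w>0,\qquad\|R\|\to0\ \text{ as }n\to\infty .
\end{equation}

\head{Lemma 3.} Fix $c\in(\sqrt3-2,1)$, and let $n\to\infty$ and $m/n\to\infty$. Then the test matrices satisfy \eqref{H} in probability, with $\mu=3(1+c)^2/(4(1+c+c^2))\in(1/2,1)$.

\head{Proof.} Write the matrix before normalization as $\frac{1+c}2\one\one^T+\varsigma Y$, where $\varsigma^2=(1-c)^2/12$. The entries of $Y$ are independent, bounded by $\sqrt3$, and have mean $0$ and variance $1$. For such a matrix with $m\ge n$, we have $\|Y^TY/m-I\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$, where $C$ is absolute \cite[Theorem 4.6.1]{V}.

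Let $\Omega$ be the diagonal matrix of column norms, $u=\one/\sqrt m$ and $w=A^Tu$. Then
$$G-ww^T=\varsigma^2\Omega^{-1}(Y^TY-Y^Tuu^TY)\Omega^{-1},\qquad\mathbb E\|Y^Tu\|^2=n=o(m).$$
By Hoeffding's inequality, $\Omega_{jj}^2/m\to(1+c+c^2)/3=\varsigma^2/\eta$ and $w^{(j)}\to\sqrt\mu$ in probability, uniformly in $j$.\done

Let $g$ be a standard normal variable, let $\Psi(q)=\mathbb P(g>q)$, and let $Q$ be the inverse of $\Psi$. In the next two theorems we assume that \eqref{H} holds in probability, that $x_0=0$, and that $x_*$ is standard Gaussian and independent of $A$.

\head{Theorem 3.} Under these assumptions, for each $t\in(0,1/2]$ the 2SGS method satisfies
\begin{equation}\label{opt}
\mathrm{RSE}_{\lfloor tn\rfloor}\to2\int_t^{1/2}Q(u)^2\,du\quad\text{in probability.}
\end{equation}
The best approximation of $x_*$ with $2\lfloor tn\rfloor$ nonzero entries has the same limiting error. In particular, for every fixed $\varepsilon>0$, $\mathrm{IT}\le n/2$ with probability tending to one.

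\head{Theorem 4.} Under the same assumptions, fix $\varepsilon\in(0,1)$ and put
$$\rho=\frac\mu{2+\mu},\qquad N(q)=\sum_{i\ge0}\mathbb P(\rho^i|g|>q)\quad(q>0).$$
The GDSCD method satisfies $\mathrm{IT}/n\to T$ in probability, where $T$ is defined by $(1-\rho^2)\int_T^\infty N^{-1}(u)^2\,du=\varepsilon^2$ and $N^{-1}$ is the inverse function. Moreover,
\begin{equation}\label{T}
\frac{\ln(1/(2\varepsilon))}{\ln(1+2/\mu)}\le T\le\frac{\ln(1/\varepsilon)}{\ln(1+2/\mu)}+2 .
\end{equation}

For $\varepsilon=10^{-3}$ and any fixed $c\in[0.8,1)$, this gives $T>5.6$. In the limit GDSCD therefore takes more than eleven times as many iterations as 2SGS.

\head{Preparation for both proofs.} Fix $\kappa\in(0,1)$. It suffices to treat deterministic sequences $(A,x_*)$ that satisfy \eqref{H}, for which the empirical distribution of the entries of $x_*$ tends to the standard normal law, and for which
$$\|x_*\|^2=n+o(n),\qquad\|x_*\|_\infty=o(\sqrt n),\qquad\kappa\sqrt n\le|w^Tx_*|\le\sqrt n/\kappa .$$
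Indeed, with suitable deterministic rates these conditions hold with probability $1-O(\kappa)-o(1)$, and $\kappa$ is arbitrary.

All error terms below are uniform in $k$ and in the coordinate index. Since $G_{jj}=1$, we have $w^{(j)}=\sqrt\mu+o(1)$, and so $\delta,\Delta\to\mu$. For both methods $E_k\le E_0=O(n)$. Hence $\|y_k\|$ and $|w^Ty_k|$ are $O(\sqrt n)$, and
\begin{equation}\label{basic}
\|Ry_k\|=o(\sqrt n),\qquad\one^Ty_k=o(n),\qquad E_k=(w^Ty_k)^2+\eta\|y_k\|^2+o(n).
\end{equation}
Taking norms in $s_k=w(w^Ty_k)+\eta y_k+Ry_k$ shows that $|w^Ty_k|=O(1+\|s_k\|_\infty)$. Therefore
\begin{equation}\label{entry}
s_k^{(j)}=\sqrt\mu\,w^Ty_k+\eta y_k^{(j)}+(Ry_k)^{(j)}+o(1+\|s_k\|_\infty).
\end{equation}
The term $(Ry_k)^{(j)}$ is $o(1)$ for all but $o(n)$ indices. The greedy rule might select just the exceptional ones, so both proofs rely on the balance of $E_k$ over many steps.

\head{Proof of Theorem 3.} The term $w(w^Tx_*)$ dominates every entry of $s_0$. So $s_0$ is one-signed for large $n$, and Lemma 2 applies.

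By \eqref{pump}, $\sum_kp_k^2=O(n)$. Since the harmonic series diverges, some $k\in[1,\sqrt n]$ has $kp_k^2=o(n)$. As $\|s_k\|_\infty\le2p_k$, this $k$ has $(w^Ty_k)^2=o(n)$. By \eqref{entry}, the at most $2k$ entries of $y_k$ changed so far have sum of squares $o(n)$. Now \eqref{basic} gives
\begin{equation}\label{start}
E_{\lceil\sqrt n\rceil}\le E_k\le\eta n+o(n).
\end{equation}

Fix $u\in(0,1/2)$ and let $k\le un$. Choose an integer $L=o(n)$ that exceeds the number of exceptional indices in \eqref{entry} by at least two, for all $k$. Let $z_+$ and $z_-$ be the $L$th largest entries of $y_k$ and $-y_k$. Then
$$D_k\ge\eta(z_++z_-)-o(1+p_k).$$
Since $\pm\one^Ty_k\le(n-L)z_\pm+\sqrt L\|y_k\|$, we have $z_\pm\ge-o(1)$. At most $2k+2L$ entries of $x_*$ lie outside $[-z_-,z_+]$, so $\Psi(z_+)+\Psi(z_-)\le2u+o(1)$. The function $\Psi$ is convex on $[0,\infty)$, and hence $z_++z_-\ge2Q(u)-o(1)$. By \eqref{pump},
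$$p_{k+1}\ge(1-2\eta-o(1))p_k+2\eta Q(u)-o(1),\qquad k\le un .$$
As $0<1-2\eta<1$, it follows that $p_k\ge Q(u)-o(1)$ for $\sqrt n\le k\le un$.

This holds for each $u$. Summing the second inequality in \eqref{pump} and using \eqref{start} and Fatou's lemma, we obtain
$$E_{\lfloor tn\rfloor}\le\eta n\Big(1-2\int_0^tQ(u)^2du\Big)+o(n).$$
Since $2\int_0^{1/2}Q^2=1$, \eqref{basic} gives the upper bound in \eqref{opt}. Conversely, any vector with at most $2\lfloor tn\rfloor$ nonzero entries has squared error at least the sum of the $n-2\lfloor tn\rfloor$ smallest squared entries of $x_*$. This sum is $2n\int_t^{1/2}Q^2+o(n)$.\done

\head{Proof of Theorem 4.} \emph{Step 1: passage to a limit.} If the method terminates, continue $y_k$ by zero. The empirical distributions of the entries of $y_k$ have bounded second moments, and $l$ consecutive steps change at most $l+1$ entries. So along a subsequence there are probability measures $\nu_t$, $t\ge0$, such that the distribution of $y_k$ tends weakly to $\nu_t$ whenever $k/n\to t$. The map $t\mapsto\nu_t$ is Lipschitz in total variation, $\nu_0$ is the normal law, and each $\nu_t$ has mean zero by \eqref{basic}. By Helly's theorem we may also assume that $E_{\lfloor tn\rfloor}/n$ tends to a nonincreasing function $\mathcal E(t)$. It is enough to prove the theorem along every such subsequence.

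Call $t>0$ \emph{good} if $\mathcal E$ is differentiable at $t$. Almost every $t$ is good. For good $t$, \eqref{JL} and a diagonal choice give an index $k_0=tn+o(n)$ with $\|s_{k_0}\|_\infty^2\le|\mathcal E'(t)|+o(1)$. Then $w^Ty_{k_0}=O(1)$. By \eqref{entry}, $y_{k_0}$ is a vector with bounded entries plus a vector of norm $o(\sqrt n)$. Thus any $o(n)$ of its entries have sum of squares $o(n)$, and $\|y_{k_0}\|^2/n\to\int v^2d\nu_t(v)$.

In particular $\nu_t$ has bounded support. Write the convex hull of the support as $[z-H,z+H]$, with $z=z(t)$ and $H=H(t)$. The zero mean gives $|z|\le H$, and \eqref{entry} gives $\eta^2H^2\le|\mathcal E'(t)|$. Hence $\int_0^\infty H^2<\infty$.

In Steps 2 and 3 we show that, for bounded Lipschitz $\phi$, the right derivative of $\int\phi\,d\nu_t$ at a good time is
\begin{equation}\label{ode}
\tfrac12\big[\phi(z+\rho H)+\phi(z-\rho H)-\phi(z+H)-\phi(z-H)\big].
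\end{equation}
If $H=0$, then $E_{k_0}=o(n)$, all later measures are concentrated at zero, and this is clear. So let $H>0$. Fix $0<\tau\le H/20$. Let $h>0$ be smaller than the $\nu_t$-measure of each of the two sets $\{v:\pm(v-z)>H-\tau/2\}$, and put $k_1=k_0+\lfloor hn\rfloor$.

\emph{Step 2: most steps are long and alternate in sign.} Let $S_k=\max s_k-\min s_k$ and $\alpha_k=\|s_k\|_\infty/S_k$. Since $s_k$ has a zero entry, $1/2\le\alpha_k\le1$. For $k_0\le k\le k_1$, each of the two sets above still contains a positive fraction of the entries of $y_k$. So \eqref{entry} yields
\begin{equation}\label{spread}
S_k\ge2\eta(H-\tau/2)-o(1).
\end{equation}
Suppose that $s_k^{(j_k)}=a>0$, the other case being symmetric. The step sets the entries $j_k,j_{k-1}$ of the residual to zero, and it lowers all other entries by $(\mu/(1+\mu)+o(1))a$. The minimum $a-S_k$ of $s_k$ is attained among the other entries, because $s_k^{(j_{k-2})}=0$. Hence
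$$\min s_{k+1}=\frac a{1+\mu}-S_k+o(a),\qquad0\le\max s_{k+1}\le\frac a{1+\mu}+o(a).$$
It follows that $1/4\le S_{k+1}/S_k\le1+o(1)$. Put $\ell_k=|\ln(S_{k+1}/S_k)|$. Using $S_{k_0}=O(1)$ and \eqref{spread}, we get $\sum_{k_0\le k<k_1}\ell_k=o(n)$. Moreover,
$$\alpha_{k+1}=\max\Big\{1-\frac{\alpha_k}{1+\mu},\ \frac{\alpha_k}{1+\mu}\Big\}+O(\ell_k)+o(1),$$
where the first alternative corresponds to a change of sign. This map is a contraction with ratio $1/(1+\mu)$. Its fixed point is $\alpha=(1+\rho)/2$, and there the first alternative is strictly larger. Thus $\sum_{k_0\le k<k_1}|\alpha_k-\alpha|=o(n)$. For all but $o(n)$ of these $k$ we conclude that
\begin{equation}\label{alt}
\beta_{k+1}=-(1+o(1))\beta_k,\qquad(1+\mu)|\beta_k|=(1+o(1))\,\alpha S_k/\eta .
\end{equation}

For the rest of Steps 2 and 3, set $\beta_k=0$ outside $k_0\le k<k_1$. Then
$$y_{k_1}=y_{k_0}-\sum_{k=k_0-1}^{k_1-1}d_ke_{j_k},\qquad d_k=\beta_k-\mu_{k+1}\beta_{k+1}.$$
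Call $d_k$ a \emph{move} of the coordinate $j_k$, and call it \emph{long} if $|d_k|\ge(1+\rho)(H-\tau)$. By \eqref{spread} and \eqref{alt}, all but $o(n)$ moves are long, and each sign occurs $hn/2+o(n)$ times.

\emph{Step 3: most moves start at an end of the support.} We have $\sum d_k^2\le(1+\mu+o(1))^2\sum\beta_k^2$. Let $v_j=y_{k_0}^{(j)}-z$ and $v_j'=y_{k_1}^{(j)}-z$. From \eqref{JL}, \eqref{basic} and $w^Ty_{k_0}=O(1)$ we obtain
\begin{equation}\label{balance}
\sum_jX_j\le o(n),\qquad X_j=\frac1{1+\mu}\sum_{k:\,j_k=j}d_k^2-v_j^2+v_j'^2 .
\end{equation}
Note that $1/(1+\mu)=(1-\rho)/(1+\rho)$ and $\rho<1/3$. So a long move contributes at least $(1-\rho^2)(H-\tau)^2\ge0.8H^2$ to the first term of $X_j$. Let $r_j$ be the number of long moves of $j$. Coordinates without moves have $X_j=0$, and the others fall into three classes.

(i) The coordinate has $|v_j|>H+\tau$ or has a move that is not long. There are $o(n)$ such coordinates. Their $v_j^2$ sum to $o(n)$, and $X_j\ge0.8r_jH^2-v_j^2$.

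(ii) The coordinate is not in (i), and $r_j\ge2$. Then $X_j\ge0.8r_jH^2-(H+\tau)^2\ge0.2r_jH^2$.

(iii) The coordinate is not in (i), and it has a single move $d$. Put
$$\xi_j=\Big(\frac{|d|}{1+\rho}-(H-\tau)\Big)+\big(H+\tau-v_j\sgn d\big).$$
Both brackets are nonnegative, and $X_j=2d^2/(1+\rho)-2v_jd=2|d|(\xi_j-2\tau)$. Always $2|d|\ge H$, and $|d|\le1.4H$ if $\xi_j<2\tau$. Hence $X_j\ge H(\xi_j-8\tau)$.

Inserting these bounds in \eqref{balance} gives
$$0.2H^2\sum_{\rm(i),(ii)}r_j+H\sum_{\rm(iii)}\xi_j\le8H\tau hn+o(n).$$
So all but $O(\tau hn)+o(n)$ moves belong to (iii), with constants independent of $\tau$ and $h$. In that class, $v_j=H\sgn d+O(\xi_j+\tau)$ and $v_j'=-\rho H\sgn d+O(\xi_j+\tau)$. The two signs are equally frequent up to the same error. Therefore $h^{-1}\int\phi\,d(\nu_{t+h}-\nu_t)$ differs from \eqref{ode} by $O(\tau)$ for all small $h$. Letting $\tau\to0$ proves the claim.

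\emph{Step 4: solution of the limiting equation.} The function $t\mapsto\int\phi\,d\nu_t$ is Lipschitz, so it equals $\int\phi\,d\nu_0$ plus the integral of \eqref{ode} over $[0,t]$. This is an identity of measures. It therefore holds for every Borel $\phi$ for which the terms are integrable.

We first show that $z=0$. For $q>0$ let $\phi_q(v)=\sgn v$ if $|v|>q$, and $\phi_q(v)=0$ otherwise. Put $F_t(q)=\int\phi_q\,d\nu_t$. Then $F_0=0$, and since $\phi_q$ is odd,
$$|F_t(q)|=\frac12\int_0^t\sgn F_u(q)\,\Big([\phi_q(\rho H+z)-\phi_q(\rho H-z)]-[\phi_q(H+z)-\phi_q(H-z)]\Big)du,$$
with $z$ and $H$ evaluated at $u$. The modulus of the first square bracket has integral $2|z|$ over $q>0$. The second bracket equals $\sgn z$ for $H-|z|\le q<H+|z|$ and vanishes otherwise. For these $q$, the measure $\nu_u$ has mass outside $[-q,q]$ on exactly one side, and $\sgn F_u(q)=\sgn z$. Integrating over $q$ therefore gives $\int_0^\infty|F_t(q)|\,dq\le0$. So every $\nu_t$ is symmetric, and $z=0$.

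Now take for $\phi$ the indicator of $\{|v|>q\}$. With $|\cdot|$ denoting Lebesgue measure,
$$\nu_t(|v|>q)=\mathbb P(|g|>q)-\big|\{u<t:\ q<H(u)\le q/\rho\}\big| .$$
This is nonincreasing in $t$, so $H$ is nonincreasing. It vanishes for large $t$, because $\int H^2<\infty$. Thus $M(q)=|\{u:H(u)>q\}|$ satisfies $M(q)=\mathbb P(|g|>q)+M(q/\rho)$ and $M(q)=O(q^{-2})$. Iteration gives $M=N$. Since $N$ decreases continuously and strictly from $\infty$ to $0$, we have $H=N^{-1}$ almost everywhere.

The choice $\phi(v)=v^2$ gives
$$V(t):=\int v^2d\nu_t=1-(1-\rho^2)\int_0^tH^2=(1-\rho^2)\int_t^\infty H^2,$$
where we used $\int_0^\infty H^2=\sum_{i\ge0}\rho^{2i}$. If $k/n\to t<T$, then $\liminf\mathrm{RSE}_k\ge V(t)>\varepsilon^2$. At every good $t>T$, we have $\mathrm{RSE}_{k_0}\to V(t)<\varepsilon^2$. Hence $\mathrm{IT}/n\to T$.

Finally, $\phi(v)=\ln|v|$ and Jensen's inequality give
$$\mathbb E\ln|g|-T\ln(1/\rho)=\int\ln|v|\,d\nu_T\le\ln\varepsilon .$$
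As $\mathbb E\ln|g|=-0.635\ldots>-\ln2$, the lower bound in \eqref{T} follows. For the upper bound, $V(t)\le N^{-1}(t)^2$ implies
$$T\le N(\varepsilon)\le1+\frac{\ln(1/\varepsilon)+\mathbb E|g|}{\ln(1/\rho)},$$
and $\mathbb E|g|<1<\ln(1/\rho)$.\done

\head{Remark 2.} These theorems do not contradict the tables of \cite{JL}. All tests there with $c\ge0.8$ have $n(1-\delta)\le2.2$, so the term $1/(1-\delta)$ of Corollary 1 is significant. For $c=0.8$, $0.85$, $0.9$ and $0.95$, the quantity $\ln(10^3)/(1-\mu)$ suggested by Theorem 2(b) is about $1700$, $3200$, $7500$ and $31500$. The 2SGS counts reported for the consistent $500\times100$ problems are $2262$, $4243$, $8768$ and $40647$. This agreement is an observation only.

\section{Conclusions}
We have compared GDSCD with the 2SGS method, which omits the orthogonalization. For $\delta\ge0.9$, $1-\delta\le2(1-\Delta)$ and a one-signed initial residual, the estimate of Jin and Li gives the right order of the worst-case halving time, and no choice of column pairs improves that order. Under the same conditions, orthogonalization gains more than a constant factor only when $n(1-\delta)$ is small.

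On their test problems with fixed $c>\sqrt3-2$ and fixed tolerance, as $n\to\infty$ and $m/n\to\infty$, 2SGS is asymptotically optimal among methods that change two coordinates per step. GDSCD loses a factor of order $\ln(1/\varepsilon)$. We have not determined the limiting counts for a fixed ratio $m/n$.

\end{document}
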